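# Optimal sample complexity of chemical potential maximization with an unknown Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Minervini, Patel, and Wilde minimize the energy of a system with $c$ non-commuting charges, and thereby solve semi-definite programs, by tuning the chemical potentials of a low-temperature thermal state. Their algorithm consumes order $\varepsilon^{-4}$ thermal states to reach error $\varepsilon$. We determine how far this cost can be lowered when the charges are known, the Hamiltonian is accessible only through thermal states and one-bit energy readings, and the states are measured one at a time. For energy scale $\Lambda$ and $\varepsilon$ below a small multiple of $\Lambda/c$, the worst-case cost of finding $\varepsilon$-optimal chemical potentials is $c^2\Lambda/\varepsilon$, up to logarithms. This beats the $\varepsilon^{-2}$ shot-noise rate with no assumption of a gap or of strong concavity. Estimating the energy as well adds $\Theta(\Lambda^2/\varepsilon^2)$ samples. The search tolerates preparation infidelity of order $\varepsilon/\Lambda$, which is optimal without energy readings. For a fixed number of charges we prove two further bounds, each tight up to logarithms at small $\varepsilon$. The cost is $(\Gamma/\varepsilon^2)^{2/3}$ when commutators are bounded by $\Gamma$. It is $J/\varepsilon$ for few-body interactions of strength $J$ per site, with only polylogarithmic dependence on the system size.

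## I. Introduction

### A. Background and motivation

A natural way to impose constraints on a quantum system is to couple it to a reservoir and adjust the chemical potentials until the charges have the desired expected values. Liu, Minervini, Patel, and Wilde [1] turned this procedure into a hybrid quantum–classical (HQC) algorithm for constrained energy minimization and semi-definite programs (SDPs). A quantum computer prepares thermal states and measures the charges, while a classical computer performs stochastic gradient ascent on a concave dual function. The method has since been applied to the design of ground and thermal states [2] and extended to other quantum statistics [3].

Thermal-state preparation is the bottleneck, so the main theorem of [1] counts thermal states. The count grows as $\varepsilon^{-4}$. Taking one measurement per gradient step lowers it to $\varepsilon^{-2}$, by a standard argument recalled in Section II. For general concave functions with noisy gradients, that rate cannot be improved.

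Here, however, the gradient noise is the equilibrium fluctuation of the charges, and statistical mechanics ties such fluctuations to the free energy being optimized. One can therefore ask whether thermodynamics makes this problem easier than generic stochastic optimization, and how much of the remaining cost is due to non-commutativity.

### B. Summary of contributions

We answer both questions in a black-box model that contains the optimization loop of [1]. The main result rests on three observations.

1. The component of the charge along the line to the optimum is the work operator of a sudden quench to the optimal chemical potentials. The Jarzynski equality bounds its second moment by a multiple of its *mean*.
2. An online Newton method can exploit this bound if it also learns the second moments of the charges. A single-copy measurement supplies these even when the charges do not commute. This gives $\widetilde O(c^2\Lambda/\varepsilon)$ samples (Theorem 2).
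3. For anticommuting charges, one copy reveals only $O(\varepsilon/(c\Lambda))$ bits about the optimum, whereas $\Omega(c)$ bits are needed. This gives a matching lower bound (Theorem 3).

The table lists the worst-case sample complexities, for constant success probability and sufficiently small $\varepsilon$. The energy scale $\Lambda$ is defined in (3). Tildes hide logarithms of $c$, $\Lambda/\varepsilon$, and, in the last row, $nJ/\varepsilon$.

| Task and assumption | Thermal states |
|---|---|
| Chemical potentials | $\widetilde\Theta(c^2\Lambda/\varepsilon)$ |
| Chemical potentials and minimum energy | $\widetilde\Theta(c^2\Lambda/\varepsilon+\Lambda^2/\varepsilon^2)$ |
| Chemical potentials, mutually commuting charges | $\widetilde O(c\Lambda/\varepsilon)$ |
| Chemical potentials, commutator bound $\Gamma$, fixed $c$ | $\widetilde\Theta(\Gamma^{2/3}/\varepsilon^{4/3})$ |
| Chemical potentials, $k$-local system on $n$ sites, fixed $c,k$ | $\widetilde\Theta(J/\varepsilon)$ |

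Our algorithms measure observables built from linear combinations of the charges. This asks more of the measurement than the Pauli sampling of [1], but it involves no evolution under the Hamiltonian.

Section II fixes the model, and Section III states the fluctuation inequality. Section IV gives the algorithm, Section V the lower bounds, and Section VI the results for small commutators and local systems. Section VII compares with earlier methods, and Section VIII concludes. The main proofs are in the appendices.

## II. Chemical potential maximization from thermal states

### A. Optimization problem

Let $H,Q_1,\dots,Q_c$ be $d\times d$ Hermitian matrices, no two of which need commute, and let $q\in\mathbb R^c$. Write $\langle O\rangle_\rho=\operatorname{Tr}[O\rho]$, and let $E$ be the minimum of $\langle H\rangle_\rho$ over states with $\langle Q_i\rangle_\rho=q_i$ for all $i$. Set $A_i=Q_i-q_iI$ and

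$$
K_\mu=H-\mu\cdot A,\qquad \rho_T(\mu)=\frac{e^{-K_\mu/T}}{\operatorname{Tr}e^{-K_\mu/T}},\qquad f(\mu)=-T\ln\operatorname{Tr}e^{-K_\mu/T}.\tag{1}
$$

By [1, Section II], $f$ is concave, $\nabla f(\mu)=-\langle A\rangle_{\rho_T(\mu)}$, and

$$
E-T\ln d\le\sup_\mu f(\mu)\le E.\tag{2}
$$

As in [1], we assume that $f$ has a maximizer $\mu^*$ with Euclidean norm $|\mu^*|\le r$. Let $h\ge\|H\|$, and define

$$
S=\Big\|\sum_iA_i^2\Big\|,\qquad \Lambda=h+r\sqrt S.\tag{3}
$$

Since $\|v\cdot A\|\le|v|\sqrt S$, we have $\|K_\mu\|\le\Lambda$ whenever $|\mu|\le r$. Throughout, $h,r,S>0$ and $0<T\le\varepsilon\le\Lambda$. This range includes the temperature $T=\varepsilon/(4\ln d)$ used in [1].

Put $\Delta(\mu)=f(\mu^*)-f(\mu)$. An algorithm *finds the chemical potentials* if it outputs $\hat\mu$ with $\Delta(\hat\mu)\le\varepsilon$ with probability at least $2/3$.

### B. Access model

The algorithm knows $Q,q,T,\varepsilon,r,h$, but not $H$. To take a *sample*, it adaptively chooses any $\mu\in\mathbb R^c$ and any temperature $T'>0$, and it receives one copy of $\rho_{T'}(\mu)$. It then does one of two things:

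- It performs any measurement of its choice on that copy.
- It takes an *energy reading*, which returns a random sign with mean $\langle H\rangle_{\rho_{T'}(\mu)}/h$.

Only classical information is kept between samples. When we say *with quantum memory*, we also allow copies to be stored and processed jointly. The choices of $(\mu,T')$ remain classical, and energy readings are taken on fresh copies.

The loop of [1, Algorithm 2] belongs to this model. So does its final estimate, once the contributions of $H$ and $\mu\cdot Q$ are measured separately. Indeed, the sign produced by Pauli sampling of $H$ is an energy reading, with $h$ the $\ell_1$ norm of the Pauli coefficients.

We also consider imperfect preparation. A source is *$\delta$-accurate* if, for each choice of $(\mu,T')$, it supplies copies of a fixed state $\tilde\rho$ with root fidelity $\|\sqrt{\tilde\rho}\sqrt{\rho_{T'}(\mu)}\|_1\ge1-\delta$. Sources are exact unless stated otherwise.

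For a baseline, choose $j\in\{1,\dots,c\}$ uniformly and measure $A_j$, with outcome $y$. Then $-cy\,e_j$ is an unbiased estimate of $\nabla f$ with mean square norm at most $cS$. By [4, Theorem 6.1], projected stochastic gradient ascent finds the chemical potentials with a sample count of

$$
O(1+cr^2S/\varepsilon^2).\tag{4}
$$

## III. Gradient noise as work fluctuation

Fix $\mu$ and consider the observable

$$
V=K_{\mu^*}-K_\mu=(\mu-\mu^*)\cdot A.
$$

Its mean in $\rho_T(\mu)$ is the slope of $f$ toward the optimum. Its fluctuation is the noise in that slope.

**Lemma 1.** *Let $|\mu|\le r$ and $\rho=\rho_T(\mu)$. Then*

$$
\Delta(\mu)\le\langle V\rangle_\rho,\qquad \langle V^2\rangle_\rho\le4\Lambda\langle V\rangle_\rho.\tag{5}
$$

*If $\tilde\rho$ has root fidelity at least $1-\delta$ with $\rho$, then*

$$
2\langle V\rangle_{\tilde\rho}-\frac{\langle V^2\rangle_{\tilde\rho}}{16\Lambda}\ge\Delta(\mu)-73\Lambda\delta.\tag{6}
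$$

*Proof.* See Appendix A. ∎

A slope of size $\varepsilon$ thus comes with variance $O(\Lambda\varepsilon)$, and so it can be detected with $O(\Lambda/\varepsilon)$ samples. The difficulty is that this holds along an unknown direction. Other directions may be much noisier.

The proof combines the quantum Jarzynski equality [5], the moments of work in a sudden quench [6], and the passage from an exponential-moment condition to a Bernstein condition familiar in learning theory [7].

## IV. Hybrid quantum–classical algorithm

### A. Approach

We adapt the online Newton step [8], which preconditions each update by a matrix $P$ that accumulates outer products of gradients. Van Erven and Koolen [9] showed that methods of this kind achieve fast rates under conditions like (5).

Non-commutativity prevents a direct application. The estimate $cy\,e_j$ has the right mean, but its second-moment matrix is diagonal. It loses the correlations between charges that make $\langle V^2\rangle$ small. We therefore estimate the matrix $G_{ij}=\operatorname{Re}\langle A_iA_j\rangle$ on a separate copy.

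Given a real matrix $P>0$, let $B=P^{-1/2}A$, and suppose that $\sum_jB_j^2\le sI$. Let $du$ be the uniform probability measure on the unit sphere of $\mathbb R^c$. The operators

$$
\mathsf E(du)=\frac cs(u\cdot B)^2\,du,\qquad \mathsf E_\varnothing=I-\frac1s\sum_jB_j^2\tag{7}
$$

form a measurement. To realize it, apply the heralded map $|\psi\rangle\mapsto s^{-1/2}\sum_j|j\rangle\otimes B_j|\psi\rangle$ and measure the first register in a random real orthonormal basis. Define

$$
Z=\frac s2\big[(c+2)uu^{\mathsf T}-I\big]\ \text{ on outcome }u,\qquad Z=0\ \text{ on outcome }\varnothing.\tag{8}
$$

This is a real version of a standard tomography estimator [10], and its mean is $P^{-1/2}GP^{-1/2}$. It can have negative eigenvalues, so we must prove that the preconditioner does not degenerate. Indefinite curvature estimates also arise in bandit optimization [11].

Below, $|x|_P^2=x^{\mathsf T}Px$, and $\Pi_P$ is the projection onto the Euclidean ball of radius $r$ with respect to $|\cdot|_P$.

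**Algorithm 1.**

1. Let $M$ be the least positive integer with $M\ge2000c^2p^2\Lambda/\varepsilon$, where $p=\lceil\log_2(M+1)\rceil$. Set $s=1/(200c^2p^2)$, $\lambda=2S/s$, $W=16\Lambda$, $\mu_1=0$, and $P_1=\lambda I$.
2. For $t=1,\dots,M$: if $P_t\not\ge\lambda I/2$, leave $\mu_t$ and $P_t$ unchanged. Otherwise set $B=P_t^{-1/2}A$, request two copies of $\rho_T(\mu_t)$, and proceed as follows.
   - Measure (7) on the first copy. Set $P_{t+1}=P_t^{1/2}(I+Z)P_t^{1/2}$.
   - Measure a uniformly random $B_j$ on the second copy, with outcome $y$. Set $\hat g=cy\,P_t^{1/2}e_j$.
   - Set $\mu_{t+1}=\Pi_{P_{t+1}}(\mu_t-WP_{t+1}^{-1}\hat g)$.
3. Output $\hat\mu=\frac1M\sum_{t=1}^M\mu_t$.

### B. Convergence

**Theorem 2.** *With any $\delta$-accurate source satisfying $\delta\le\varepsilon/(1500\Lambda)$, Algorithm 1 finds the chemical potentials with probability at least $0.7$. It takes no energy readings, and its sample count is*

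$$
O\!\left(\frac{c^2\Lambda}{\varepsilon}\ln^2\frac{2c\Lambda}{\varepsilon}\right).
$$

*If the charges commute with one another, but not necessarily with $H$, then $O\big(\frac{c\Lambda}{\varepsilon}\ln\frac{2c\Lambda}{\varepsilon}\big)$ samples suffice.*

*Proof.* See Appendix B. ∎

These bounds do not depend on $d$, and they do not deteriorate as $T\to0$. The supplied states may be at trace distance of order $\sqrt{\varepsilon/\Lambda}$ from the ideal ones. A direct bound on the gradient bias would ask for distance of order $\varepsilon/(r\sqrt S)$.

## V. Lower bounds

One family of systems gives all of our lower bounds. Let $\gamma_0,\dots,\gamma_c$ be pairwise anticommuting Pauli strings on $\lceil c/2\rceil$ qubits. Fix $m\ge3000\varepsilon$, and put $\varrho=\sqrt{3000m\varepsilon}\le m$. Consider

$$
Q_i=\gamma_i,\quad q=0,\quad H=\theta_0\gamma_0+\sum_{i=1}^c\theta_i\gamma_i,\qquad m\le\theta_0\le2m,\quad|\theta|\le\varrho,\tag{9}
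$$

where $\theta=(\theta_1,\dots,\theta_c)$. These systems have $S=c$, $\mu^*=\theta$, and $E=-\theta_0$.

**Theorem 3.** *Let $h\ge6m$ and $r\ge\varrho$. The following hold for algorithms that must succeed on every system in (9).*

*(a) Finding the chemical potentials takes at least $c^2m/(2000\varepsilon)$ samples.*

*(b) With quantum memory, it takes at least $m/(80\varepsilon)$ samples.*

*(c) Estimating $E$ within $2\varepsilon$ with probability $2/3$ takes at least $m^2/(125\varepsilon^2)$ samples, even with quantum memory.*

*(d) If $\delta\ge4\varepsilon/m$, then no algorithm without energy readings finds the chemical potentials for every $\delta$-accurate source, however many samples it takes.*

*Proof.* See Appendix C. ∎

**Corollary 4.** *Let $\varepsilon\le\Lambda/(36000c)$. In the worst case over systems with given $c$ and $\Lambda$:*

*(i) Finding the chemical potentials takes $\widetilde\Theta(c^2\Lambda/\varepsilon)$ samples.*

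*(ii) For $T\le\varepsilon/(4\ln d)$, finding them and also estimating $E$ within $2\varepsilon$ takes $\widetilde\Theta(c^2\Lambda/\varepsilon+\Lambda^2/\varepsilon^2)$ samples.*

*(iii) The largest $\delta$ at which they can be found without energy readings is $\Theta(\varepsilon/\Lambda)$.*

*Proof.* For the lower bounds, apply Theorem 3 with $m=\Lambda/12$, $h=\Lambda/2$, and $r=\Lambda/(2\sqrt c)$. Theorem 2 gives the matching guarantees in (i) and (iii).

For (ii), we finish as in [1]. The mean of $K_{\hat\mu}$ in $\rho_T(\hat\mu)$ equals $f(\hat\mu)$ plus $T$ times the entropy. By (2), it lies within $5\varepsilon/4$ of $E$ whenever $\Delta(\hat\mu)\le\varepsilon$. By Chebyshev's inequality, $O(\Lambda^2/\varepsilon^2)$ energy readings and measurements of $\hat\mu\cdot A$ estimate it within $\varepsilon/2$, with probability at least $0.97$. ∎

The dependence on $\|H\|$ in Theorem 2 cannot be removed. For $r\ge3000\varepsilon$, the choice $m=r^2/(3000\varepsilon)$ in Theorem 3(a) gives $\Omega(cr^2S/\varepsilon^2)$. Hence the baseline (4) is optimal when $\|H\|$ is unrestricted.

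## VI. Small commutators and local systems

In a many-body system $\Lambda$ is extensive. The fluctuation–dissipation relation [12] suggests replacing it by the energy that a charge measurement can typically transfer in one transition, which may be far smaller.

Let $\chi(\mu)=-\nabla^2f(\mu)$ be the Kubo–Mori matrix, and write $\operatorname{ad}_K(O)=[K,O]$. We use the following form of that relation.

**Lemma 5.** *For all $v\in\mathbb R^c$, $\omega>0$, and integers $\ell\ge1$,*

$$
\operatorname{Var}_{\rho_T(\mu)}(v\cdot A)\le\Big(T+\frac\omega2\Big)v^{\mathsf T}\chi(\mu)v+\omega^{-2\ell}\big\|\operatorname{ad}_{K_\mu}^\ell(v\cdot A)\big\|^2.
$$

*Proof.* See Appendix D. ∎

We say that a system has *commutator bound $\Gamma$* if $r\|[K_\mu,v\cdot Q]\|\le\Gamma$ for all $|\mu|\le2r$ and $|v|\le1$.

A system on $n$ sites is *$k$-local with strength $J$* if $H=\sum_XH_X$ and $Q_i=\sum_XQ_{i,X}$, where each term acts on a set $X$ of at most $k$ sites, and

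$$
\sum_{X\ni x}\|H_X-\mu\cdot Q_X\|\le J\qquad\text{for every site }x\text{ and all }|\mu|\le2r.
$$

The sites may have any finite dimension, and no geometry is assumed.

**Theorem 6.** *Let $L=\ln(1+72\Lambda^2/\varepsilon^2)$, and suppose that the parameters below are given to the algorithm. Measuring only linear combinations of the charges, one can find the chemical potentials with*

*(a) $O\big(c^6L^5[1+(\Gamma/\varepsilon^2)^{2/3}]\big)$ samples, under a commutator bound $\Gamma$;*

*(b) $O\big(c^6L^5(kJ/\varepsilon)\ln(2nJ/\varepsilon)\big)$ samples, for a $k$-local system of strength $J\ge\varepsilon$. Here one may take $\Lambda\le2\sqrt c\,nJ$.*

*Once $\Gamma/\varepsilon^2$ or $J/\varepsilon$ exceeds a universal constant, the respective worst cases require $\Omega(c^2(\Gamma/\varepsilon^2)^{2/3})$ and $\Omega(c^2J/\varepsilon)$ samples. With quantum memory, these lower bounds hold without the factor $c^2$.*

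*Proof.* See Appendix D. ∎

For example, take $n$ qubits with bounded nearest-neighbor interactions, the three total magnetizations as charges, and $r=O(1)$. The bound of [1] for the search is $O(n^5/\varepsilon^4)$, and (4) gives $O(n^2/\varepsilon^2)$. Theorem 6 gives $\varepsilon^{-1}\operatorname{polylog}(n/\varepsilon)$. Here $\varepsilon$ is the error in the *total* free energy, and each measurement just reads out all spins along a common axis. The bound also holds at phase transitions.

## VII. Comparison to earlier methods

Faster rates for thermal-state optimization have previously been derived from strong concavity. This route is suggested in [1] and is used for quantum Boltzmann machines in [13], building on [14]. Ji and Wang [15] recently proved a volume-independent curvature bound for finite-range lattice systems. Its modulus decays exponentially in $1/T$, which they note is unavoidable. For $T\le\varepsilon$, the resulting guarantees are therefore exponential in $1/\varepsilon$. Theorems 2 and 6 need no lower bound on the curvature.

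Bach and Moulines [16] obtained fast rates without strong convexity for least-squares regression, where the noise covariance is dominated by the Hessian. Lemma 5 supplies a condition of the same kind for $f$.

Theorem 2 transfers to SDPs through the reduction in [1, Section IV]. For data of norm at most one, trace bound $R$, and $r\ge1$, it finds the dual variables with $\widetilde O(c^{5/2}rR/\varepsilon)$ samples. The optimal value costs a further $O(cr^2R^2/\varepsilon^2)$. The corresponding count in [1] is $O(c^2r^2R^4\varepsilon^{-4}\ln d)$. The solver of van Apeldoorn and Gilyén [17] uses $\widetilde O((rR/\varepsilon)^4\ln d)$ samples, with an $\ell_1$ radius $r$ and joint measurements. It remains preferable for very many constraints at low accuracy.

Chen and Gilyén [18] estimate $c$ bounded thermal expectation values from $O(\varepsilon^{-2}\log c)$ copies, and they prove this optimal. Their task is estimation at a fixed state, and their protocol uses controlled evolution under the Hamiltonian, which our model excludes.

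## VIII. Conclusion

### A. Summary

With an unknown Hamiltonian and single-copy measurements, the optimal accuracy dependence of the chemical potential search is $1/\varepsilon$. At high accuracy, the entire search costs less than estimating the final energy. Non-commutativity among the charges raises its worst-case cost by a factor of at least $c$, up to logarithms.

### B. Discussion

It is suggested in [1] that preparation errors can be absorbed into the variance of the gradient. Corollary 4(iii) shows that, in the worst case, they instead impose an error floor of order $\Lambda\delta$ on the search.

The charges in (9) do not commute with $H$. This is allowed in [1] and is typical of SDPs, and it is also necessary for a polynomial lower bound in $1/\varepsilon$. At the end of Appendix D we note that $O(c^6L^5)$ samples suffice when every charge commutes with $H$.

The lower bounds do not cover algorithms that read a description of $H$ or evolve under it. The upper bounds count thermal states and treat measurements as exact. We have not analyzed gate complexity.

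### C. Future directions

With quantum memory, the optimal dependence on $c$ in Corollary 4(i) lies between $c^0$ and $c^2$ by our results, and we have not determined it. The factor $c^6$ in Theorem 6 is unlikely to be optimal. Reducing it would matter when the number of charges grows with the system size.

## Appendix A: Proof of Lemma 1

Choose eigenbases with $K_\mu|i\rangle=E_i|i\rangle$ and $K_{\mu^*}|j'\rangle=E'_j|j'\rangle$, and put $p_i=\langle i|\rho|i\rangle$. Let the random variable $w$ equal $E'_j-E_i$ with probability $p_i|\langle j'|i\rangle|^2$. Then $|w|\le2\Lambda$. Since $\langle j'|V|i\rangle=(E'_j-E_i)\langle j'|i\rangle$, summation over $i,j$ gives

$$
\mathbb Ew=\langle V\rangle_\rho,\qquad \mathbb Ew^2=\langle V^2\rangle_\rho,\qquad \mathbb Ee^{-w/T}=\frac{\operatorname{Tr}e^{-K_{\mu^*}/T}}{\operatorname{Tr}e^{-K_\mu/T}}=e^{-\Delta(\mu)/T}\le1.
$$

Jensen's inequality gives the first claim in (5).

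For real $x$, we have $e^{-x}-1+x\ge x^2/(2+|x|)$. For $x\le0$ this follows from Taylor's theorem. For $x\ge0$ it is equivalent to $(2+x)e^{-x}-2+x\ge0$, whose left side vanishes at zero and has derivative $1-(1+x)e^{-x}\ge0$. Taking $x=w/T$ and using $T\le\Lambda$, we obtain

$$
w+T(e^{-w/T}-1)\ge\frac{w^2}{2T+|w|}\ge\frac{w^2}{4\Lambda}.
$$

Taking expectations proves the second claim in (5).

By Uhlmann's theorem, $\rho$ and $\tilde\rho$ have purifications $\psi$ and $\psi+e$ with $\|e\|^2\le2\delta$. Put $\bar w=\langle V\rangle_\rho$. From $\|V\|\le2\Lambda$ and $\|V\psi\|^2\le4\Lambda\bar w$, we get

$$
\langle V\rangle_{\tilde\rho}\ge\bar w-2\sqrt{8\Lambda\delta\bar w}-4\Lambda\delta\ge\tfrac34\bar w-36\Lambda\delta,
$$

$$
\langle V^2\rangle_{\tilde\rho}\le2\|V\psi\|^2+2\|Ve\|^2\le8\Lambda\bar w+16\Lambda^2\delta.
$$

The left side of (6) is therefore at least $\bar w-73\Lambda\delta$, and $\bar w\ge\Delta(\mu)$. ∎

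## Appendix B: Proof of Theorem 2

Call round $t$ *active* if $P_t\ge\lambda I/2$. After an inactive round, all later rounds are inactive. Let $\mathbb E_t$ denote expectation conditioned on the earlier rounds.

In an active round, let $\tilde\rho$ be the supplied state, and set

$$
g=\langle A\rangle_{\tilde\rho},\quad G_{ij}=\operatorname{Re}\langle A_iA_j\rangle_{\tilde\rho},\quad \bar G=P_t^{-1/2}GP_t^{-1/2},\quad\tau_t=\operatorname{Tr}\bar G,\quad\Delta_t=\Delta(\mu_t).
$$

Then $G\ge0$ and $\operatorname{Tr}G\le S$. In an inactive round, set $\tau_t=\Delta_t=0$.

### 1. Moments of the estimators

For a real matrix $\Sigma\ge0$, the operator $\sum_{ij}\Sigma_{ij}A_iA_j$ is a sum of squares of Hermitian operators. Taking $\Sigma=(2/\lambda)I-P_t^{-1}$ shows that $\sum_jB_j^2\le sI$ in an active round. Thus (7) is a valid measurement.

The outcome $u$ has density $(c/s)u^{\mathsf T}\bar Gu$. We use the identities

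$$
\int u^{\mathsf T}\bar Gu\,du=\frac{\tau_t}c,\qquad\int(u^{\mathsf T}\bar Gu)\,uu^{\mathsf T}du=\frac{2\bar G+\tau_tI}{c(c+2)}.
$$

On outcome $u$, we have $Z^2=\frac{s^2}4[c(c+2)uu^{\mathsf T}+I]$. Therefore

$$
\mathbb E_tZ=\bar G,\qquad\mathbb E_tZ^2=\frac{cs}4\Big(2\bar G+\tau_tI+\frac{\tau_t}cI\Big)\le cs\tau_tI,\qquad\|Z\|\le cs\le\frac1{200p}.\tag{B1}
$$

In particular, $\mathbb E_tP_{t+1}=P_t+G$ and $P_{t+1}\ge P_t/2>0$. The gradient estimate satisfies

$$
\mathbb E_t\hat g=g,\qquad\mathbb E_t[\hat g^{\mathsf T}P_{t+1}^{-1}\hat g]\le2\,\mathbb E_t[c^2y^2]=2c\tau_t.\tag{B2}
$$

### 2. Accumulated noise

We have $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. Hence (B1) gives

$$
\mathbb E_t\ln\det(I+Z)\ge(1-c^2s)\tau_t\ge\tau_t/2.
$$

Also, $\mathbb E\operatorname{Tr}P_{M+1}\le c\lambda+MS$ and $S\le\lambda$. The arithmetic–geometric mean inequality and Jensen's inequality now yield

$$
\mathbb E\sum_t\tau_t\le2\,\mathbb E\ln\det(P_{M+1}/\lambda)\le2c\ln(1+M)\le2cp.\tag{B3}
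$$

### 3. Stability of the preconditioner

Let $\Phi_t=\operatorname{Tr}P_t^{-p}$. The Lieb–Thirring inequality [19] states that $\operatorname{Tr}(X^{1/2}YX^{1/2})^p\le\operatorname{Tr}[X^pY^p]$ for $X,Y\ge0$ and $p\ge1$. It implies

$$
\Phi_{t+1}\le\operatorname{Tr}[P_t^{-p}(I+Z)^{-p}].
$$

For $|z|\le1/(6p)$, Taylor's theorem gives $(1+z)^{-p}\le1-pz+2p^2z^2$. By (B1) and $\bar G\ge0$,

$$
\mathbb E_t\Phi_{t+1}\le(1+2p^2cs\tau_t)\Phi_t\le e^{\tau_t/(100c)}\Phi_t.
$$

Since $\tau_t$ is determined by the earlier rounds, iteration shows that $\Phi_{M+1}\exp(-\sum_t\tau_t/(100c))$ has expectation at most $c\lambda^{-p}$.

Apply Markov's inequality to this variable and to (B3), each at ten times the bound on its mean. With probability at least $0.8$,

$$
\Phi_{M+1}\le10c\,e^{p/5}\lambda^{-p}\le(2/\lambda)^p.
$$

The last step uses $(2e^{-1/5})^p\ge2^{p/2}\ge\sqrt M\ge10c$. On this event $P_{M+1}\ge\lambda I/2$, so every round was active.

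### 4. Convergence

Let $x_t=\mu_t-\mu^*$. The projection $\Pi_{P_{t+1}}$ does not increase the distance to $\mu^*$ in its own norm. So, in an active round,

$$
|x_{t+1}|_{P_{t+1}}^2\le|x_t|_{P_{t+1}}^2-2W\hat g\cdot x_t+W^2\hat g^{\mathsf T}P_{t+1}^{-1}\hat g.\tag{B4}
$$

With $V=x_t\cdot A$, we have $g\cdot x_t=\langle V\rangle_{\tilde\rho}$ and $x_t^{\mathsf T}Gx_t=\langle V^2\rangle_{\tilde\rho}$. Combining (6), (B1), and (B2) gives

$$
\mathbb E_t|x_{t+1}|_{P_{t+1}}^2\le|x_t|_{P_t}^2-W(\Delta_t-73\Lambda\delta)+2cW^2\tau_t.
$$

This inequality is trivial in inactive rounds. Sum it over $t$, and use (B3) and $r^2S\le\Lambda^2$:

$$
\mathbb E\,\frac1M\sum_t\Delta_t\le\frac{\lambda r^2/W+4c^2pW}M+73\Lambda\delta\le\frac{89c^2p^2\Lambda}M+73\Lambda\delta\le\frac\varepsilon{10}.
$$

By Markov's inequality, the average of the $\Delta_t$ is at most $\varepsilon$ with probability at least $0.9$. If in addition all rounds are active, convexity of $\Delta$ gives $\Delta(\hat\mu)\le\varepsilon$. Both events hold with probability at least $0.7$, and at most $2M$ samples are used.

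### 5. Commuting charges

Measure all the $A_i$ jointly on one copy, and let $\hat g$ be the vector of outcomes. Then $|\hat g|^2\le S$, $\mathbb E_t\hat g=g$, and $\mathbb E_t\hat g\hat g^{\mathsf T}=G$. Use the same update for $\mu_t$, but with $P_1=SI$ and $P_{t+1}=P_t+\hat g\hat g^{\mathsf T}$.

Since $\hat g^{\mathsf T}P_{t+1}^{-1}\hat g=1-\det P_t/\det P_{t+1}$, the sum of these quantities is at most $\ln\det(P_{M+1}/S)\le c\ln(1+M)$. Equations (6) and (B4) give

$$
\mathbb E\sum_t\Delta(\mu_t)\le r^2S/W+cW\ln(1+M)+73M\Lambda\delta.
$$

The right side is at most $M\varepsilon/10$ for some $M=O\big(\frac{c\Lambda}\varepsilon\ln\frac{2c\Lambda}\varepsilon\big)$. Markov's inequality and convexity finish the proof. ∎

## Appendix C: Proof of Theorem 3

Write $\vartheta=(\theta_0,\theta)$ and $\mathbf k=(\theta_0,\theta-\mu)$. Then $K_\mu=\mathbf k\cdot\gamma$ is traceless, $K_\mu^2=|\mathbf k|^2I$, and $|\mathbf k|\ge m$. Hence

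$$
\rho_{T'}(\mu)=\frac{I+b\cdot\gamma}d,\qquad b=-\tanh\!\Big(\frac{|\mathbf k|}{T'}\Big)\frac{\mathbf k}{|\mathbf k|},\qquad f(\mu)=-T\ln\!\Big(d\cosh\frac{|\mathbf k|}T\Big).
$$

This shows that $\mu^*=\theta$. Letting $T\to0$ in (2) gives $E=-\theta_0$.

Suppose that $\theta_0=m$. Since $T\le m$, we have $\Delta(\mu)\ge\tanh(m/T)(|\mathbf k|-m)\ge\frac34(|\mathbf k|-m)$. Consequently,

$$
\Delta(\mu)\le\varepsilon\quad\Longrightarrow\quad|\mu-\theta|^2\le\tfrac83m\varepsilon+\tfrac{16}9\varepsilon^2\le3m\varepsilon.\tag{C1}
$$

### 1. Information in one sample

The next lemma is a Fisher-information bound in the spirit of Gill and Massar [20]. It uses the uncertainty relation for anticommuting observables [21].

**Lemma 7.** *For any $\mu$, any $T'$, and any measurement or energy reading, the outcome has a density $0<p_\vartheta(y)\le2$ with respect to a probability measure independent of $\vartheta$. On the parameter set (9),*

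$$
\big|\nabla_\vartheta\sqrt{p_\vartheta(y)}\big|^2\le\frac1{2m^2}.
$$

*Proof.* Put $x=|\mathbf k|/T'$ and $\alpha=\tanh x$. The Jacobian $D=\partial b/\partial\vartheta$ is symmetric. Its eigenvalues are $-\alpha/|\mathbf k|$ on $\mathbf k^\perp$ and $-x(1-\alpha^2)/|\mathbf k|$ along $\mathbf k$. Since $x/\cosh x\le1$, their magnitudes are at most $1/m$ and $\sqrt{1-\alpha^2}/m$, respectively.

Any measurement can be written as $\mathsf E(dy)=d\,\sigma_y\,\nu(dy)$, where $\nu=\operatorname{Tr}\mathsf E/d$ and each $\sigma_y$ is a state. The vector $\beta=\langle\gamma\rangle_{\sigma_y}$ satisfies $|\beta|\le1$, because $\|v\cdot\gamma\|=|v|$ for real $v$. With $z=\beta\cdot\mathbf k/|\mathbf k|$, the outcome density is $p_\vartheta=1+b\cdot\beta=1-\alpha z$. Therefore

$$
m^2|\nabla p_\vartheta|^2=m^2|D\beta|^2\le(1-z^2)+(1-\alpha^2)z^2=1-\alpha^2z^2\le2p_\vartheta,
$$

which is the claim.

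An energy reading has density $p_\vartheta=1\pm\vartheta\cdot b/h$ relative to a fair sign. Since $|\vartheta|\le3m\le h/2$, we have $p_\vartheta\ge1/2$. Also $|\nabla p_\vartheta|=|b+D\vartheta|/h\le2/(3m)$. The claim follows in this case too. ∎

### 2. Proof of part (a)

Consider an algorithm that takes $N$ samples. Let $Y$ be its transcript, including its internal randomness. The density $\mathcal P_\vartheta$ of $Y$ is a product of $N$ conditional densities from Lemma 7. Its reference measure is obtained by running the algorithm with each outcome drawn from the corresponding reference measure, and so it does not depend on $\vartheta$.

The conditional scores $\nabla\ln p_\vartheta$ have conditional mean zero, so they are orthogonal. Lemma 7 gives

$$
\int\big|\nabla_\vartheta\sqrt{\mathcal P_\vartheta}\big|^2=\tfrac14\,\mathbb E_\vartheta|\nabla_\vartheta\ln\mathcal P_\vartheta|^2\le\frac N{2m^2}.\tag{C2}
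$$

Fix $\theta_0=m$. Draw $\xi\sim\mathcal N(0,\sigma^2I_c)$ with $c\sigma^2=500m\varepsilon$, and let $\theta$ be the projection of $\xi$ onto the ball of radius $\varrho$. By Markov's inequality, $\Pr[\theta\ne\xi]\le1/6$.

As in [23], we bound the mutual information by the Gaussian logarithmic Sobolev inequality [22]. For Lipschitz $F$, this inequality reads

$$
\mathbb E[F^2\ln F^2]-\mathbb E[F^2]\ln\mathbb E[F^2]\le2\sigma^2\,\mathbb E|\nabla F|^2.
$$

Apply it to $F(\xi)=\sqrt{\mathcal P_{\vartheta(\xi)}(y)}$, and integrate over $y$. The projection is 1-Lipschitz, so (C2) yields

$$
I(\xi;Y)\le\frac{\sigma^2N}{m^2}=\frac{500\varepsilon N}{cm}.\tag{C3}
$$

By (C1), the event $|\hat\mu-\xi|^2\le3m\varepsilon$ has probability at least $2/3-1/6=1/2$.

Now suppose instead that $\xi$ and $Y$ are independent, with the same marginals. A ball of squared radius $3m\varepsilon$ has volume at most $(6\pi e\,m\varepsilon/c)^{c/2}$, and the density of $\xi$ is at most $(2\pi\sigma^2)^{-c/2}$. The same event then has probability at most $(3e/500)^{c/2}\le e^{-2c}$.

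Data processing for relative entropy gives $I(\xi;Y)\ge\frac12\cdot2c-\ln2\ge0.3c$. Together with (C3), this proves (a).

### 3. Proof of parts (b)–(d)

The root fidelity of two states is the minimum over measurements of the overlap $\int\sqrt{pp'}$ of their outcome distributions [24]. This overlap equals $1-\frac12\int(\sqrt p-\sqrt{p'})^2$. The parameter set is convex, so Lemma 7 shows that one sample under $\vartheta$ and one under $\vartheta'$ have root fidelity at least $1-\delta_0$, where

$$
\delta_0=\frac{|\vartheta-\vartheta'|^2}{4m^2}.
$$

This holds for all $(\mu,T')$, and for energy readings as well.

Compare the internal states of an algorithm with quantum memory under $\vartheta$ and $\vartheta'$. Its own operations do not decrease their root fidelity. Taking a sample multiplies it by at least $1-\delta_0$, because root fidelity is additive over the classical choice of query and multiplicative over tensor products. After $N$ samples it is at least $1-N\delta_0$.

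If the acceptable outputs for the two systems are disjoint, success probability $2/3$ forces the final root fidelity to be at most $2\sqrt2/3<19/20$. Hence $N\ge1/(20\delta_0)$.

For (b), take $\theta_0=m$ and $\theta=\pm2\sqrt{m\varepsilon}\,e_1$. The acceptable outputs are disjoint by (C1), and $\delta_0=4\varepsilon/m$.

For (c), take $\theta=0$ and $\theta_0\in\{m,m+5\varepsilon\}$. The energies differ by $5\varepsilon$, and $\delta_0=25\varepsilon^2/(4m^2)$.

For (d), use the pair from (b). The exact source for one system is a $(4\varepsilon/m)$-accurate source for the other. Without energy readings, the algorithm has the same output distribution in both cases. It cannot place probability $2/3$ on each of two disjoint sets. ∎

## Appendix D: Proofs of Lemma 5 and Theorem 6

### 1. Proof of Lemma 5

Let $O=v\cdot A-\langle v\cdot A\rangle I$. Work in an eigenbasis of $K_\mu$, with energies $E_i$ and thermal weights $p_i$. The Kubo–Mori formula [1, Section III] gives

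$$
\operatorname{Var}(v\cdot A)=\sum_{ij}\frac{p_i+p_j}2|O_{ij}|^2,\qquad v^{\mathsf T}\chi v=\sum_{ij}\frac{p_i-p_j}{E_j-E_i}|O_{ij}|^2,
$$

where the last quotient means $p_i/T$ when $E_i=E_j$.

With $\nu=E_j-E_i$, the ratio of the two weights is $\frac\nu2\coth\frac\nu{2T}\le T+|\nu|/2$. This bounds the part of the variance with $|\nu|\le\omega$. The remaining part is at most

$$
\omega^{-2\ell}\sum_{ij}\frac{p_i+p_j}2\big|(\operatorname{ad}_{K_\mu}^\ell O)_{ij}\big|^2\le\omega^{-2\ell}\|\operatorname{ad}_{K_\mu}^\ell O\|^2.\qquad∎
$$

### 2. Choice of frequency cutoff

In both cases of Theorem 6, we find $\omega\ge2\varepsilon$ such that

$$
\operatorname{Var}_{\rho_T(\mu)}(v\cdot A)\le\omega\big(v^{\mathsf T}\chi(\mu)v+\varepsilon|v|^2/r^2\big)\qquad\text{for all }v\text{ and }|\mu|\le2r.\tag{D1}
$$

In case (a), this follows from Lemma 5 with $\ell=1$ and $\omega=2\varepsilon+(\Gamma^2/\varepsilon)^{1/3}$.

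In case (b), comparing the local terms at $\mu=\pm2rv/|v|$ gives $\sum_X\|v\cdot Q_X\|\le nJ|v|/(2r)$. The constraints are feasible, so $|q_i|\le\|Q_i\|$ and $r\sqrt S\le\sqrt c\,nJ$. Taking $h=nJ$ gives the stated bound on $\Lambda$.

We next use a standard nested-commutator estimate (see, e.g., [25]). Commuting $K_\mu$ with an operator on at most $jk$ sites produces a sum of operators on at most $(j+1)k$ sites. The sum of their norms is at most $2jkJ$ times the original norm. By induction,

$$
\|\operatorname{ad}_{K_\mu}^\ell(v\cdot A)\|\le\ell!\,(2kJ)^\ell\,nJ|v|/r.
$$

Take $\ell=\lceil\log_2(2nJ/\varepsilon)\rceil$ and $\omega=4kJ\ell$. The last term in Lemma 5 is then at most $\varepsilon^2|v|^2/r^2$, and (D1) follows.

It remains to show that $O(c^6L^5\omega/\varepsilon)$ samples suffice whenever (D1) holds with $\omega\ge\varepsilon$.

### 3. Algorithm

The curvature, and hence the noise, may be very large at some points. We perturb each query at random so that such points are rarely visited.

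**Algorithm 2.**

1. Set $M=\lceil(18cL)^2\rceil$, $\eta=M^{-1/2}$, $\kappa=\varepsilon\sqrt M/12$, and $N_0=\lceil3\cdot10^5McL\omega/\varepsilon\rceil$. Set $z_1=0$ and $P_1=I/r^2$.
2. For $t=1,\dots,M$:
   - Write $P_t^{-1}=UU^{\mathsf T}$, where the columns $v_1,\dots,v_c$ of $U$ are mutually orthogonal.
   - Draw $\xi$ uniformly from the ball of radius $\eta/6$. Set $\mu_t=z_t+U\xi$.
   - For each $i$, measure $v_i\cdot A$ on $N_0$ copies of $\rho_T(\mu_t)$, and let $\hat a_i$ be the average outcome.
   - Set $w_t=1/(|\hat a|+\kappa)$ and $\hat g=w_tU^{-\mathsf T}\hat a$.
   - Set $P_{t+1}=P_t+\frac\eta2\hat g\hat g^{\mathsf T}$ and $z_{t+1}=\Pi_{P_{t+1}}(z_t-\eta P_{t+1}^{-1}\hat g)$.
3. Output $\hat\mu=\sum_tw_t\mu_t/\sum_tw_t$.

The sample count is $McN_0=O(c^6L^5\omega/\varepsilon)$. Since $P_t\ge I/r^2$, we have $\|U\|\le r$ and $|\mu_t|\le2r$. Note also that $\kappa\ge\varepsilon$.

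### 4. Relative accuracy of the gradients

Condition on the rounds before $t$. Define

$$
a(\xi)=-U^{\mathsf T}\nabla f(z_t+U\xi),\qquad X=\frac{\partial a}{\partial\xi}=U^{\mathsf T}\chi U\ge0,\qquad\zeta_t=\frac{|\hat a-a|}{|a|+\kappa}.
$$

We have $|a|\le r\sqrt S\le\Lambda$. By (D1),

$$
\mathbb E\big[|\hat a-a|^2\,\big|\,\xi\big]\le\frac\omega{N_0}(\operatorname{Tr}X+c\varepsilon).
$$

The map $F(a)=\ln(1+|a|/\kappa)\,a/|a|$, with $F(0)=0$, is continuously differentiable. Its Jacobian is symmetric, with radial eigenvalue $1/(|a|+\kappa)$ and tangential eigenvalue $\ln(1+|a|/\kappa)/|a|\ge1/(|a|+\kappa)$. Moreover, $|F(a(\xi))|\le L$. The divergence theorem on the ball of radius $\eta/6$ gives

$$
\mathbb E\,\frac{\operatorname{Tr}X}{|a|+\kappa}\le\mathbb E\operatorname{div}_\xi F(a(\xi))\le\frac{6cL}\eta.
$$

Therefore

$$
\mathbb E\zeta_t^2\le\frac\omega{N_0}\Big(\frac{6cL}{\eta\kappa}+\frac{c\varepsilon}{\kappa^2}\Big)\le\frac{73cL\omega}{N_0\varepsilon}.
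$$

By Markov's inequality, with probability at least $2/3$,

$$
\sum_t\zeta_t^2\le36^{-2}.\tag{D2}
$$

### 5. Convergence

Assume (D2). Then $w_t|\hat a-a|\le2\zeta_t$ in every round, and $\eta\sum_t\zeta_t\le1/36$ by the Cauchy–Schwarz inequality.

In round $t$, put $x=U^{-1}(z_t-\mu^*)$, $D_t=|x|^2=|z_t-\mu^*|_{P_t}^2$, and $y=w_t\hat a\cdot x$. As in (B4), and because $\hat g^{\mathsf T}P_t^{-1}\hat g=w_t^2|\hat a|^2\le1$,

$$
D_{t+1}\le D_t+\eta\big(\tfrac12y^2-2y\big)+\eta^2.
$$

Suppose that $D_t\le4$. Then $|y|\le2$, so $\frac12y^2-2y\le|y|-2y$. Concavity of $f$ gives $a\cdot(x+\xi)\ge\Delta(\mu_t)$. Since $|x+\xi|\le3$,

$$
y\ge w_t\Delta(\mu_t)-e_t,\qquad e_t=6\zeta_t+\eta/6.
$$

The function $|y|-2y$ is decreasing, so

$$
D_{t+1}\le D_t-\eta w_t\Delta(\mu_t)+3\eta e_t+\eta^2.
$$

We have $D_1\le1$, $3\eta\sum_te_t\le1$, and $M\eta^2=1$. By induction, $D_t\le3$ throughout, and summing gives

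$$
\sum_tw_t\Delta(\mu_t)\le3\sqrt M.\tag{D3}
$$

We now bound the total weight from below. Every outcome of $v_i\cdot A$ has magnitude at most $|v_i|\sqrt S$. Thus $|U^{-\mathsf T}\hat a|^2=\sum_i\hat a_i^2/|v_i|^2\le cS$, and

$$
\ln\frac{\det P_{M+1}}{\det P_1}\le c\ln\frac{r^2\operatorname{Tr}P_{M+1}}c\le c\ln\Big(1+\frac{M\eta r^2S}{2\kappa^2}\Big)\le cL.
$$

A round with $|\hat a|>\kappa$ multiplies the determinant by at least $1+\eta/8\ge e^{\eta/9}$, and no round decreases it. There are hence at most $9cL\sqrt M\le M/2$ such rounds. All other rounds have $w_t\ge1/(2\kappa)$, so $\sum_tw_t\ge M/(4\kappa)$. By (D3) and convexity,

$$
\Delta(\hat\mu)\le12\kappa/\sqrt M=\varepsilon.
$$

This proves both upper bounds.

### 6. Lower bounds

Use the family (9) with $r=\varrho$ and $h=6m$. For $|\mu|\le2r$, we have $\|K_\mu\|\le5m$.

The family therefore has commutator bound $10m\varrho$. This equals $\Gamma$ when $m=(\Gamma^2/(3\cdot10^5\varepsilon))^{1/3}$.

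Placed on one site of dimension $2^{\lceil c/2\rceil}$, with all other sites idle, the family is 1-local with strength $J=5m$. The idle sites are maximally mixed and carry no information.

In either case, $m\ge3000\varepsilon$ once the relevant ratio exceeds a universal constant. Theorem 3(a) and (b) give the stated bounds. ∎

**Remark.** Suppose that $[H,Q_i]=0$ for all $i$. In Algorithm 2, replace each $v_i\cdot A$ by $\sum_j\mathsf P_j(v_i\cdot A)\mathsf P_j$, where the $\mathsf P_j$ are the spectral projections of the known operator $\mu_t\cdot A$. This preserves the mean and does not increase the norm. In a joint eigenbasis of $H$ and $\mu_t\cdot A$, it only deletes matrix elements, and those that remain connect equal eigenvalues of $K_{\mu_t}$. By the formulas in Appendix D.1, the new variance is at most $Tv_i^{\mathsf T}\chi v_i$. The analysis then applies with $\omega=\varepsilon$ and gives $O(c^6L^5)$ samples.
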